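\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\hl}{\widehat{\ell}}

\title{Constant Stepsize Local GD for Logistic Regression:\\ A Short Proof by Path Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crawshaw, Woodworth, and Liu proved that Local Gradient Descent for separable logistic
regression converges for every stepsize $\eta$ and communication interval $K$. With $M$
clients, the loss after $R$ rounds is $\mathcal{O}(1/\eta K R)$, once an unstable phase of
$\widetilde{\mathcal{O}}(\eta K M)$ rounds has passed. We give a short, self-contained proof of
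their theorem, constants included. It consists of two facts about a single round. When the loss
is above a threshold, the squared distance to a fixed comparator drops by a fixed amount. When
the loss is below the threshold, its reciprocal grows by a fixed amount. Both facts come from
examining the total length of the clients' local paths. The same proof shortens the bound on
the unstable phase by a factor of $K$, which improves the tuned error from
$\widetilde{\mathcal{O}}(1/R^2)$ to $\mathcal{O}(1/KR^2)$.
\end{abstract}

\section{Introduction}

Local Gradient Descent (Local GD), the deterministic form of Federated Averaging
\citep{mcmahan2017}, saves communication by letting each client take $K$ gradient steps between
averaging rounds. If clients hold different data, their iterates drift apart during a round.
General convex analyses limit this drift by taking a stepsize of order at most $1/K$
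\citep{woodworth2020,koloskova2020}.

\citet{cwl2025b} showed that logistic regression on separable data needs no such restriction.
For every $\eta$ and $K$, the loss may oscillate for a while, but it then decreases
monotonically at a rate inversely proportional to $\eta K$. The proof of this result, their
Theorem~4.2, uses eleven lemmas, three of them imported from \citet{cwl2025a}. It bounds the
norm of the iterates, inserts that bound into a gradient potential argument, and solves an
implicit inequality for the transition time. It then derives a modified descent lemma from a
Hessian estimate and applies it twice, to the local steps and to the global update. This
suggests the following question:
\begin{center}
\textbf{\textit{Can both phases of Local GD be read off directly from a single round?}}
\end{center}

\begin{table}[t]
\caption{Guarantees for Local GD with $w_0 = 0$ and $\eta \geq 1$, omitting constants and
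logarithmic factors. There are $M$ clients with $n$ points each, and the margin is $\gamma$. The
last column holds under the conditions of Corollary~\ref{cor:error}(a) and (b), respectively.}
\label{tab:compare}
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
& Transition time $\tau$ & Loss at round $r > \tau$ & Tuned error \\
\midrule
\citet{cwl2025b} & $\frac{\eta K M}{\gamma^3} + \frac{Mn}{\gamma^2}$
& $\frac{1}{\eta \gamma^2 K (r - \tau)}$ & $\frac{M}{\gamma^5 R^2}$ \\[6pt]
This paper & $\frac{\eta M}{\gamma^3} + \frac{Mn}{\gamma^2 K}$
& $\frac{1}{\eta \gamma^2 K (r - \tau)}$ & $\frac{M}{\gamma^5 K R^2}$ \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Contributions}
We prove the theorem of \citet{cwl2025b} from three short lemmas about one round, together with
a few scalar inequalities for the logistic loss. The proof has no bound on the norm of the
iterates, no implicit inequality, no Hessian estimate or descent lemma, and no claim that local
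losses decrease. It relies on no outside result. Their other main result, a bound on the average
loss, follows from our first lemma in a few lines.

The simplification comes from one quantity, a bound $L_r$ on the total length of the local paths
in round $r$. A round with large $L_r$ carries a large total gradient weight, and that is
progress in the sense of the perceptron algorithm. In a round with small $L_r$, the weight of
every data point stays nearly constant, so the update is nearly a multiple of the gradient at
its own endpoint. Convexity then gives descent.

This argument uses all $K$ local steps of an unstable round, where the original uses only the
first. Our transition time is therefore smaller by a factor of at least $K$, for all values of
the parameters (Table~\ref{tab:compare}).

\paragraph{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the setting.
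Section~\ref{sec:analysis} states the results and lemmas, and checks that they imply the
original theorems. Section~\ref{sec:discussion} discusses what remains open. The proofs are in
Appendices~\ref{app:proofs} and~\ref{app:aux}.

\paragraph{Notation}
We write $[n] = \{1, \ldots, n\}$. Norms are Euclidean and logarithms are natural. The symbol
$\widetilde{\mathcal{O}}$ hides logarithmic factors. In the abstract, the dependence on $n$ and
$\gamma$, and on $M$ in the tuned error, is suppressed.

\section{Related Work} \label{sec:related}

\paragraph{Local GD}
Worst-case upper and lower bounds for smooth convex objectives appear in
\citet{woodworth2020}, \citet{koloskova2020}, and \citet{patel2024}. For separable logistic
regression, \citet{cwl2025a} analyzed a variant that raises the stepsize after a warmup stage,
and \citet{cwl2025b} analyzed constant stepsizes. To our knowledge, theirs is the only previous
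proof of the theorem considered here. We keep their form of the loss threshold, their idea of
following the weight of each data point through a round, and their final recursion for the loss.

\paragraph{Large Stepsizes for Logistic Regression}
\citet{wu2024} developed the two-phase analysis for a single machine, building on comparators
along the maximum margin direction and on perceptron arguments as in \citet{ji2019}. Our
comparator is their split comparator, and the one-step computation in Lemma~\ref{lem:distance}
is essentially theirs. \citet{cwl2025b} also apply it to local steps, in order to bound the
iterates. Recent work gives much smaller transition times for single-machine GD with very large
$\eta$ \citep{cl2026,gong2026,wen2026,musat2026}. These papers do not treat local steps, but two
of their devices appear below. \citet{wen2026} show that the squared distance to a multiple of
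the separator decreases at each step before the transition. \citet{gong2026} apply convexity at
the new iterate to show growth of the reciprocal loss.

\paragraph{Perceptron Arguments and Self-Concordance}
Counting updates by the decrease of a distance goes back to \citet{agmon1954} and
\citet{motzkin1954}, and is closely related to the mistake bound of \citet{novikoff1962}.
\citet{mcdonald2010} showed that the mistake bound survives periodic averaging of locally
trained perceptrons. Lemma~\ref{lem:distance} is a logistic counterpart of that fact. The
multiplicative stability of the logistic weights (Lemma~\ref{lem:scalar}(b)) is a standard
property of the kind exploited by \citet{bach2010}. What we add is the case distinction on $L_r$
in Lemma~\ref{lem:unstable}, and the comparison of a whole round with the gradient at its
endpoint in Lemma~\ref{lem:stable}.

\section{Problem Setup} \label{sec:setup}

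The setting is that of \citet{cwl2025b}. Client $m \in [M]$ holds points
$x_1^m, \ldots, x_n^m \in \mathbb{R}^d$, each already multiplied by its label $\pm 1$. For some
unit vector $w_*$ and some $\gamma > 0$,
\[
    \|x_i^m\| \leq 1 \quad \text{and} \quad \ip{w_*}{x_i^m} \geq \gamma
    \qquad \text{for all } m, i.
\]
In particular $\gamma \leq 1$, and $\gamma$ may be taken to be the maximum margin. With
$\ell(z) = \log(1 + e^{-z})$, the local and global objectives are
\[
    F_m(w) = \frac{1}{n} \sum_{i=1}^n \ell(\ip{w}{x_i^m}), \qquad
    F(w) = \frac{1}{M} \sum_{m=1}^M F_m(w).
\]
Given any $w_0 \in \mathbb{R}^d$, any $\eta > 0$, and any integer $K \geq 1$, round
$r = 0, 1, \ldots$ of Local GD computes
\[
    w_{r,0}^m = w_r, \qquad
    w_{r,k+1}^m = w_{r,k}^m - \eta \nabla F_m(w_{r,k}^m) \quad (0 \leq k < K), \qquad
    w_{r+1} = \frac{1}{M} \sum_{m=1}^M w_{r,K}^m.
\]

\section{Convergence Analysis} \label{sec:analysis}

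\subsection{Statement of Results}

The first result bounds the average loss and is valid in both phases. The second is the main
theorem.

\begin{theorem} \label{thm:average}
For every $r \geq 1$,
\[
    \frac{1}{r} \sum_{s=0}^{r-1} F(w_s) \leq
    \frac{2 + \big( \gamma \|w_0\| + \eta/2 + \log(1 + \eta K \gamma^2 r) \big)^2}
    {2 \eta \gamma^2 r}.
\]
\end{theorem}

\begin{theorem} \label{thm:main}
Let
\[
    \psi = \min \left( \frac{\gamma}{32 \eta K M}, \frac{1}{2Mn} \right), \qquad
    \tau = \frac{2 \gamma \|w_0\| + \eta + \log(3/\psi)}{\eta K \gamma^2 \psi}.
\]
The loss $F(w_r)$ is decreasing from round $\lfloor \tau \rfloor$ on, and for every $r > \tau$,
\[
    F(w_r) \leq \frac{12}{\eta \gamma^2 K (r - \tau)}.
\]
\end{theorem}

Tuning for a budget of $R$ rounds gives the following. Part (a) is Corollary~4.3 of
\citet{cwl2025b} with the logarithms written out. Part (b) uses the shorter transition time.

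\begin{corollary} \label{cor:error}
Let $w_0 = 0$ and $R \geq 1$.
\begin{enumerate}
\item[(a)] Let $\Lambda = 1 + \log(3R)$. If $R \geq 4Mn\Lambda/\gamma^2$ and
$\eta K = \gamma^3 R/(64 M \Lambda)$ with $\eta \geq 1$, then
$F(w_R) \leq 1536\, M \Lambda/(\gamma^5 R^2)$.
\item[(b)] If $\eta = \gamma^3 R/(128 M)$ and $8Mn \leq \gamma^2 K R \leq e^{\eta}$, then
$F(w_R) \leq 3072\, M/(\gamma^5 K R^2)$.
\end{enumerate}
\end{corollary}

\subsection{Proof Overview} \label{sec:overview}

Call $g(z) = -\ell'(z) = 1/(1 + e^z)$ the \emph{weight} of a point with margin $z$, and let
$G_m(w) = \frac{1}{n} \sum_i g(\ip{w}{x_i^m})$. Then
\begin{equation} \label{eq:grad}
    -\nabla F_m(w) = \frac{1}{n} \sum_{i=1}^n g(\ip{w}{x_i^m})\, x_i^m,
    \qquad \text{so} \qquad \|\nabla F_m(w)\| \leq G_m(w) \leq 1.
\end{equation}
We write $\E_r$ for the uniform average over the triples $(m, k, i)$ of round $r$, where
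$m \in [M]$, $0 \leq k < K$, and $i \in [n]$. Inside $\E_r$ we abbreviate $x = x_i^m$ and
$z = \ip{w_{r,k}^m}{x_i^m}$. The update of a round is then
\begin{equation} \label{eq:update}
    w_{r+1} - w_r = \eta K\, \E_r[g(z)\, x].
\end{equation}
Define
\[
    L_r = \eta \sum_{m=1}^M \sum_{k=0}^{K-1} G_m(w_{r,k}^m) = \eta K M\, \E_r[g(z)].
\]
By \eqref{eq:grad}, the lengths of the $M$ local paths add up to at most $L_r$. The paths all
start at $w_r$, so any two local iterates are joined along them by a route that uses no step
twice. Any two local iterates are therefore within distance $L_r$. Since $w_r$ is a local
iterate and $w_{r+1}$ is an average of local iterates, every triple satisfies
\begin{equation} \label{eq:close}
    |\ip{w_r}{x} - z| \leq L_r \qquad \text{and} \qquad |\ip{w_{r+1}}{x} - z| \leq L_r.
\end{equation}
This is useful because shifting a margin by $t$ changes its weight and its loss by a factor of
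at most $e^t$.

\paragraph{Unstable Phase}
For $\lambda \geq 0$, define the comparator $u_\lambda$ and the constant $B$ by
\begin{equation} \label{eq:comparator}
    u_\lambda = \frac{\lambda + \eta/2}{\gamma}\, w_*, \qquad
    B = \gamma \|w_0\| + \frac{\eta}{2}, \qquad \text{so that} \qquad
    \|w_0 - u_\lambda\| \leq \frac{\lambda + B}{\gamma}.
\end{equation}
Expanding a square for each local step and averaging over clients gives the first lemma.

\begin{lemma} \label{lem:distance}
For every $r \geq 0$ and $\lambda \geq 0$,
\[
    \|w_{r+1} - u_\lambda\|^2 \leq \|w_r - u_\lambda\|^2 - 2 \eta K\, \E_r[g(z)(\lambda - z)].
\]
\end{lemma}

Suppose that the loss is large at the start of a round. If $L_r$ is small, the loss stays large
throughout the round. If $L_r$ is large, the average weight is large by definition. In both
cases the last term above is substantial.

\begin{lemma} \label{lem:unstable}
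If $F(w_r) \geq 4\psi$ and $\lambda \geq 2 \log(3/\psi)$, then
$\|w_{r+1} - u_\lambda\|^2 \leq \|w_r - u_\lambda\|^2 - 2 \eta K \lambda \psi$.
\end{lemma}

\paragraph{Stable Phase}
A small loss forces $L_r \leq \gamma/6$. All weights used during the round are then close to the
weights at $w_{r+1}$, so the update points nearly along $-\nabla F(w_{r+1})$. As for a proximal
step, the tangent inequality at $w_{r+1}$ gives descent.

\begin{lemma} \label{lem:stable}
If $F(w_r) \leq 4\psi$, then $F(w_{r+1}) \leq F(w_r) - \frac{1}{12} \eta K \gamma^2 F(w_r)^2$.
\end{lemma}

A squared distance cannot become negative, so Lemma~\ref{lem:unstable} applies for at most
$\tau$ initial rounds. After that, Lemma~\ref{lem:stable} applies forever. This yields
Theorem~\ref{thm:main}.

\subsection{Comparison to the Original Theorems}

Theorem~4.2 of \citet{cwl2025b} states that $F(w_r) \leq 16/(\eta \gamma^2 K (r - \tau'))$ for
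$r > \tau'$, where
\[
    \psi' = \min \left( \frac{\gamma}{140 \eta K M}, \frac{1}{2Mn} \right), \qquad
    \tau' = \frac{4 \gamma \|w_0\| + 2\sqrt{2} + 2\eta
    + \log \Big( 1 + \frac{\sqrt{K}}{\sqrt{\eta}\, \gamma \psi'} \Big)}{\eta \gamma^2 \psi'}.
\]
The logarithm here is at least $\log(1/\psi') - \frac{1}{2} \log \eta \geq \log(1/\psi') - \eta$.
Since $2\sqrt{2} > \log 3$ and $\psi' \leq \psi$,
\[
    \tau' \geq \frac{2 \gamma \|w_0\| + \eta + \log(3/\psi')}{\eta \gamma^2 \psi'} \geq K \tau.
\]
Theorem~\ref{thm:main} therefore implies their statement for every $w_0$, $\eta$, and $K$.

Their Theorem~4.1 bounds the average loss by
\[
    26\, \frac{\|w_0\|^2 + 1 + \log^2(K + \eta K \gamma^2 r) + \eta^2 K^2}{\eta \gamma^4 r}.
\]
This follows from Theorem~\ref{thm:average}, using $(a+b+c)^2 \leq 3(a^2+b^2+c^2)$ and
$\gamma \leq 1 \leq K$.

\section{Discussion} \label{sec:discussion}

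\paragraph{Usefulness of Local Steps}
\citet{cwl2025b} observed experimentally that raising $K$ does not delay the stable phase,
although their bound on the transition time is linear in $K$. The bound in
Theorem~\ref{thm:main} grows at most logarithmically in $K$. They also asked whether Local GD
with $K > 1$ can reach error $R^{-\alpha}$ for some $\alpha > 2$. It can. For fixed data and any
fixed integer $j \geq 1$, the choice $K = R^j$ satisfies the conditions of
Corollary~\ref{cor:error}(b) for all large $R$, and gives error $\mathcal{O}(R^{-2-j})$.

\paragraph{Limitations}
These faster rates count communication rounds and are paid for in local computation. They do not
separate Local GD from GD, which is now also known to beat $R^{-2}$ with very large stepsizes
\citep{cl2026,gong2026,wen2026,musat2026}. Our transition time is still linear in $\eta$. Like
the original, it also has an extra factor $M/\gamma$ in its $\eta$-dependent term compared with
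the single-machine bound of \citet{wu2024}. That factor comes from the requirement
$L_r \leq \gamma/6$ in the proof of Lemma~\ref{lem:stable}, and we do not know how far it can be
reduced.

\appendix

\section{Proofs of Main Results} \label{app:proofs}

Throughout, $\hl = \min(\ell, 2)$ is the truncated loss. The scalar inequalities that we use are
collected in Lemma~\ref{lem:scalar}.

\subsection{Proof of Theorem \ref{thm:average}}

\begin{proof}[Proof of Lemma \ref{lem:distance}]
Consider a local step $w^+ = w - \eta \nabla F_m(w)$, and let $z_i = \ip{w}{x_i^m}$. We have
$\ip{u_\lambda}{x_i^m} \geq \lambda + \eta/2$, and $\|\nabla F_m(w)\|^2 \leq G_m(w)$ by
\eqref{eq:grad}. Hence
\begin{align*}
    \|w^+ - u_\lambda\|^2
    &\leq \|w - u_\lambda\|^2
    - \frac{2\eta}{n} \sum_{i=1}^n g(z_i) \Big( \lambda + \frac{\eta}{2} - z_i \Big)
    + \eta^2 G_m(w) \\
    &= \|w - u_\lambda\|^2 - \frac{2\eta}{n} \sum_{i=1}^n g(z_i) (\lambda - z_i).
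\end{align*}
Sum this over the $K$ steps of client $m$ and average over $m$. By convexity,
$\|w_{r+1} - u_\lambda\|^2 \leq \frac{1}{M} \sum_m \|w_{r,K}^m - u_\lambda\|^2$, which gives the
claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:average}]
Apply Lemma~\ref{lem:scalar}(c), and then keep only the losses with $k = 0$:
\[
    \E_s[g(z)(\lambda - z)] \geq \E_s[\ell(z)] - e^{-\lambda}
    \geq \frac{F(w_s)}{K} - e^{-\lambda}.
\]
Summing Lemma~\ref{lem:distance} over $s < r$ and using \eqref{eq:comparator}, we get
\[
    \frac{1}{r} \sum_{s=0}^{r-1} F(w_s) \leq
    \frac{(\lambda + B)^2}{2 \eta \gamma^2 r} + K e^{-\lambda}.
\]
Take $\lambda = \log(1 + \eta K \gamma^2 r)$, for which $K e^{-\lambda} \leq 1/(\eta \gamma^2 r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The definition of $\psi$ enters the two lemmas only through
\begin{equation} \label{eq:psi}
    4\psi \leq \frac{\gamma}{8 \eta K M} \qquad \text{and} \qquad 4\psi \leq \frac{2}{Mn}.
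\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:unstable}]
The average truncated loss at $w_r$ satisfies $\E_r[\hl(\ip{w_r}{x})] \geq 4\psi$. Indeed, it
equals $F(w_r)$ if no term is truncated, and otherwise it is at least $2/(Mn)$. There are now two
cases.
\begin{itemize}
\item If $L_r \leq 1/8$, then \eqref{eq:close} and Lemma~\ref{lem:scalar}(b) give
$\E_r[\hl(z)] \geq e^{-1/8} \cdot 4\psi \geq \frac{7}{2} \psi$.
\item If $L_r > 1/8$, then Lemma~\ref{lem:scalar}(a) and \eqref{eq:psi} give
$\E_r[\hl(z)] \geq \E_r[g(z)] = L_r/(\eta K M) \geq 4\psi$.
\end{itemize}
In both cases, Lemma~\ref{lem:scalar}(d) yields
\[
    \E_r[g(z)(\lambda - z)] \geq \frac{7}{6} \lambda \psi - e^{-\lambda/2}
    \geq \frac{7}{6} \lambda \psi - \frac{\psi}{3} \geq \lambda \psi,
\]
where the last step uses $\lambda \geq 2 \log 6 > 2$. Now apply Lemma~\ref{lem:distance}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
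We first show that $L_r \leq \gamma/6$. Let $t_k = \eta \sum_m \sum_{j < k} G_m(w_{r,j}^m)$, so
that $t_0 = 0$ and $t_K = L_r$. Suppose that $t_k \leq \gamma/6$ for some $k < K$. By
\eqref{eq:grad}, each $w_{r,j}^m$ with $j \leq k$ lies within $1/6$ of $w_r$. So
$G_m(w_{r,j}^m) \leq e^{1/6} G_m(w_r) \leq \frac{6}{5} F_m(w_r)$ by
Lemma~\ref{lem:scalar}(a,b), and \eqref{eq:psi} gives
\[
    t_{k+1} \leq \frac{6}{5}\, \eta K M F(w_r) \leq \frac{6}{5} \cdot \frac{\gamma}{8}
    < \frac{\gamma}{6}.
\]
By induction $L_r \leq \gamma/6$, and therefore
$e^{L_r} \leq (1 - \gamma/6)^{-1} \leq 1 + \gamma/5 \leq 6/5$.

Let $v = \E_r[g(z)\, x]$ and $p = \E_r[g(z)]$. Each individual loss at $w_r$ is at most
$Mn F(w_r) \leq 2$, so none is truncated. By \eqref{eq:close} and Lemma~\ref{lem:scalar}(a,b),
\begin{equation} \label{eq:vlarge}
    \|v\| \geq \ip{v}{w_*} \geq \gamma p, \qquad
    p \geq \frac{5}{6}\, \E_r[g(\ip{w_r}{x})] \geq \frac{5}{6} \cdot \frac{2}{5} F(w_r)
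    = \frac{F(w_r)}{3}.
\end{equation}
Next, $-\nabla F(w_{r+1}) = \E_r[g(\ip{w_{r+1}}{x})\, x]$. Using \eqref{eq:close} and
Lemma~\ref{lem:scalar}(b) again,
\[
    \|\nabla F(w_{r+1}) + v\| \leq \E_r \big| g(\ip{w_{r+1}}{x}) - g(z) \big|
    \leq (e^{L_r} - 1)\, p \leq \frac{\gamma p}{5} \leq \frac{\|v\|}{5}.
\]
By \eqref{eq:update}, $w_{r+1} - w_r = \eta K v$. Convexity of $F$ and \eqref{eq:vlarge} now give
\[
    F(w_r) - F(w_{r+1}) \geq \eta K \ip{-\nabla F(w_{r+1})}{v}
    \geq \frac{4}{5} \eta K \|v\|^2 \geq \frac{4}{45} \eta K \gamma^2 F(w_r)^2,
\]
and $4/45 > 1/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\lambda = B + 2 \log(3/\psi)$. If $F(w_s) \geq 4\psi$ for all $s < r$, then
Lemma~\ref{lem:unstable}, \eqref{eq:comparator}, and $B \leq \lambda$ give
\[
    r \leq \frac{(\lambda + B)^2}{2 \eta K \gamma^2 \lambda \psi}
    \leq \frac{\lambda + 3B}{2 \eta K \gamma^2 \psi} = \tau.
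\]
So $F(w_{r_0}) < 4\psi$ for some $r_0 \leq \tau$. By induction, Lemma~\ref{lem:stable} applies to
every round $s \geq r_0$. In these rounds the loss decreases, and
\[
    \frac{1}{F(w_{s+1})} - \frac{1}{F(w_s)} \geq \frac{F(w_s) - F(w_{s+1})}{F(w_s)^2}
    \geq \frac{\eta K \gamma^2}{12}.
\]
For $r > \tau$, summing over $r_0 \leq s < r$ gives
$1/F(w_r) \geq \eta K \gamma^2 (r - \tau)/12$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:error}}

\begin{proof}
If $\tau \leq R/2$, then Theorem~\ref{thm:main} gives $F(w_R) \leq 24/(\eta K \gamma^2 R)$, which
is the claimed bound in both parts. It remains to check that $\tau \leq R/2$.

In part (a), $1/\psi = \gamma^2 R/(2\Lambda) \leq R$. Since $\eta \geq 1$, we have
$\eta + \log(3/\psi) \leq \eta \Lambda$, so $\tau \leq \Lambda/(K \gamma^2 \psi) = R/(2K)$.

In part (b), $1/\psi = \gamma^2 K R/4$. Hence $\log(3/\psi) \leq \eta$, so
$\tau \leq 2/(K \gamma^2 \psi) = R/2$.
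\end{proof}

\section{Auxiliary Lemma} \label{app:aux}

\begin{lemma} \label{lem:scalar}
Let $z, z' \in \mathbb{R}$ and $\lambda \geq 0$.
\begin{enumerate}
\item[(a)] $\frac{2}{5} \hl(z) \leq g(z) \leq \hl(z)$. If $z \geq 0$, then
$g(z) \geq \frac{2}{3} \ell(z)$.
\item[(b)] $g(z') \leq e^{|z - z'|} g(z)$ and $\hl(z') \leq e^{|z - z'|}\, \hl(z)$.
\item[(c)] $g(z)(\lambda - z) \geq \ell(z) - e^{-\lambda}$.
\item[(d)] $g(z)(\lambda - z) \geq \frac{\lambda}{3} \hl(z) - e^{-\lambda/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $g = 1 - e^{-\ell}$, so $1 - e^{-\hl} \leq g \leq \min(\ell, 1) \leq \hl$. The ratio
$(1 - e^{-t})/t$ decreases in $t > 0$. It exceeds $2/5$ at $t = 2$ and exceeds $2/3$ at
$t = \ell(0) = \log 2$.

(b) Since $|(\log g)'| = 1 - g \leq 1$ and $|(\log \ell)'| = g/\ell \leq 1$, the functions
$\log g$ and $\log \hl = \min(\log \ell, \log 2)$ are $1$-Lipschitz.

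(c) By convexity, $\ell(z) - g(z)(\lambda - z) \leq \ell(\lambda) \leq e^{-\lambda}$.

(d) If $z \leq 0$, then $g(z)(\lambda - z) \geq \lambda g(z) \geq \frac{\lambda}{3} \hl(z)$ by
(a). If $z \geq 0$, then (a), together with (c) applied at $\lambda/2$, gives
\[
    g(z)(\lambda - z) = \frac{\lambda}{2}\, g(z) + g(z) \Big( \frac{\lambda}{2} - z \Big)
    \geq \frac{\lambda}{3}\, \hl(z) - e^{-\lambda/2}. \qedhere
\]
\end{proof}

\end{document}
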